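# Finding stochastic equilibria in single-commodity transport models by means of directed Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a Newton step costs in the entropy-regularized Beckmann and Nesterov–de Palma models. We treat single-commodity models in which every walk is an admissible route: one origin, one destination, or prescribed totals of departures and arrivals. After two equations are exchanged at each vertex, the Newton system becomes the Laplacian system of an Eulerian directed graph, so it can be solved in nearly linear time. Consequently, on any network with $m$ edges, BPR costs, and integer demands and capacities, the equilibrium problem is solved to accuracy $\varepsilon$ in the objective in an expected $\tilde O(m^{3/2})$ operations of real arithmetic. The temperature, the accuracy and the magnitudes of the data enter only through logarithms. The same bound holds for vertex-dependent temperatures that do not increase along edges. If they may increase, the capacitated problem is as hard as linear programming, even with one origin, one destination and routes of three edges.

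**Keywords:** stochastic equilibrium, characteristic function of a graph, Eulerian Laplacian, interior point method.

## 1. Introduction

Gasnikov et al. [1] use composite gradient methods to compute stochastic (logit) equilibria in the Beckmann model and in the stable dynamics model [2]. Their scheme for large route sets rests on the characteristic function of a graph [3]. On an acyclic network with $m$ edges, its gradient costs $O(m)$ operations per destination. The iteration bound, however, grows as $\sqrt{H/(\gamma\varepsilon)}$, where $H$ is the largest number of edges in a route, $\gamma$ is the temperature and $\varepsilon$ is the accuracy. Later work has mostly used gradient, Sinkhorn-type and fixed-point schemes [4–6]. Bagchi and Boyles [7] apply Newton's method to an explicit list of routes and prove local convergence.

Without the entropy, second-order methods are cheap for one commodity, because the Newton system is a graph Laplacian. See [8] for minimum-cost flows and [9] for traffic. The latter paper also obtains symmetric Laplacian blocks for an entropic model in arc flows and studies the running time empirically. Convex costs that are sums over edges can be minimized in time $m^{1+o(1)}$ [10], and these include the entropy of matrix scaling [10, 11].

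The entropy of routes is not such a sum. In edge variables it has a concave term at every vertex, and these terms put negative weights into the Laplacian. The best bound we know in the literature that is polylogarithmic in $1/\gamma$ and $1/\varepsilon$ and free of $H$ comes from general-purpose interior point methods [12]. It is at least quadratic in $m$.

This suggests a question: can the Hessian of the characteristic function, with a positive diagonal added, be inverted about as cheaply as its gradient is evaluated? For one commodity it can. Section 2 states the problem. Section 3 reduces the Newton system to a directed Laplacian system, to which the solver of [13] applies (Theorem 1). Section 4 derives the bound $\tilde O(m^{3/2})$ for the equilibrium itself, with cycles and hard capacities allowed (Theorem 2).

Both results allow vertex-dependent temperatures that do not increase along edges. This is the condition under which the network GEV model is known to be a random utility model [14]. Section 5 shows that without it the capacitated problem contains linear programming (Theorem 3). An arbitrary fixed origin–destination matrix and a limit on route length are outside our scope, for a similar reason given in Section 5.

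## 2. Problem statement

Let $\langle V,E\rangle$ be a directed graph with $m$ edges and no loops or isolated vertices. Write $E_i^+$ and $E_i^-$ for the edges leaving and entering $i$. At vertex $i$, $o_i\ge0$ trips start and $d_i\ge0$ trips end, with $\sum o_i=\sum d_i$. Edge $e$ has a hard capacity $\bar f_e$ and the cost

$$\tau_e(z)=\bar t_e+\beta_e z^4,\qquad \sigma_e(z)=\int_0^z\tau_e(y)\,dy .$$

A route $p$ is any walk, possibly empty, from a vertex $i(p)$ with $o_{i(p)}>0$ to a vertex $j$ with $d_j>0$. Let $\Theta_{ep}$ count the passages of $p$ through $e$. Let $X$ be the set of route flows $x\ge0$ with the prescribed departures and arrivals. The equilibrium problem is

$$\sum_e\sigma_e(f_e)+\gamma\sum_p x_p\ln\frac{x_p}{o_{i(p)}}\to\min_{x\in X,\ f=\Theta x\le\bar f}. \tag{1}$$

With one origin or one destination, this covers problems (1) and (2) of [1] over all walks, up to an additive constant. On an acyclic network, the walks are just the paths. With many origins and destinations, (1) is the combined distribution and assignment model (cf. [15]) with the same temperature at both stages.

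We pass to edge variables by Akamatsu's decomposition [16]. Put

$$\mathcal F=\Big\{0\le f\le\bar f:\ o_i+\sum_{e\in E_i^-}f_e=d_i+\sum_{e\in E_i^+}f_e,\ \ i\in V\Big\},\qquad u_i=d_i+\sum_{e\in E_i^+}f_e, \tag{2}$$

$$R_i(f)=\sum_{e\in E_i^+}f_e\ln\frac{f_e}{u_i}+d_i\ln\frac{d_i}{u_i}.$$

The problem we solve is

$$F(f)=\sum_e\sigma_e(f_e)+\sum_i\gamma_iR_i(f)\to\min_{f\in\mathcal F}. \tag{3}$$

For $\gamma_i\equiv\gamma$ it is related to (1) as follows. Given $f\in\mathcal F$, consider the Markov chain that, at $i$, takes edge $e$ with probability $f_e/u_i$ and stops with probability $d_i/u_i$. Let $x^f$ be the route flow it generates from $o$. For any $x\in X$ with $\Theta x=f$,

$$\sum_p x_p\ln\frac{x_p}{o_{i(p)}}=\sum_iR_i(f)+\sum_px_p\ln\frac{x_p}{x^f_p}\ \ge\ \sum_iR_i(f),$$

since the mass of $x^f$ is at most that of $x$.

Conversely, suppose that every weak component of the support of $f$ contains an origin. By (2), a set of vertices in which the chain stays forever has no origins and no inflow, so no such set exists. The expected numbers of visits therefore solve a nonsingular linear system, which $u$ also solves. Hence $x^f\in X$ and $\Theta x^f=f$, and equality holds above for $x=x^f$.

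The flow found in Section 4 has the largest possible support in $\mathcal F$. Components of this support without an origin are used by no feasible $x$, and (3) separates over components. After they are dropped, $x^f$ is an $\varepsilon$-solution of (1) whenever $f$ is an $\varepsilon$-solution of (3).

With unequal $\gamma_i$ and one destination, (3) is the network GEV equilibrium problem of [4]. We measure the growth of temperatures by

$$\kappa=\max\{\gamma_j/\gamma_i:\ j\text{ is reachable from }i\}\ge1 .$$

Thus $\kappa=1$ exactly when $\gamma_i\ge\gamma_j$ on every edge $i\to j$, however different the temperatures are.

**Assumptions.** The numbers $o_i,d_i,\bar f_e$ are integers in $[0,K]$, where $K\ge2$. Also $\bar t_e,\beta_e\in[0,K]$, $\gamma_i\in[1/K,K]$, and $\mathcal F\ne\emptyset$. We count exact operations on real numbers, including logarithms and square roots.

Stable dynamics is the case $\beta=0$. The Beckmann model, with all $\beta_e\ge1/K$, is obtained by making the capacities inactive. Indeed, $R_i\ge-u_i\ln(m+1)$, and some feasible flow has entries at most $\sum o_i$. Comparing values of $F$ bounds the optimal flows by a fixed power of $mK$, which can serve as $\bar f_e$.

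## 3. Doubling the network

Fix $f>0$ satisfying the balance equations in (2), a vector $q>0$, and a vector $g$. Let $\mathcal Z$ be the space of circulations. A Newton step is the solution $h^*$ of

$$\tfrac12\langle h,Mh\rangle+\langle g,h\rangle\to\min_{h\in\mathcal Z},\qquad M=\operatorname{diag}(q)+\sum_i\gamma_i\nabla^2R_i(f). \tag{4}$$

Let $W\ge2$ be such that $f_e,q_e,\gamma_i\in[1/W,W]$ and $o_i,d_i\le W$. In this section $\Pi$ denotes a fixed power of $mW$, not necessarily the same at each occurrence. Problem (4) splits over weak components, so we assume that the network is weakly connected.

For $e=(i\to j)$ put

$$c_e=\Big(q_e+\frac{\gamma_i}{f_e}\Big)^{-1},\qquad k_i=\frac{u_i}{\gamma_i}.$$

For any edge vector $y$, write $y_i^\pm=\sum_{e\in E_i^\pm}y_e$. We have

$$\langle h,\nabla^2R_ih\rangle=\sum_{e\in E_i^+}\frac{h_e^2}{f_e}-\frac{(h_i^+)^2}{u_i},$$

which is nonnegative by the Cauchy–Schwarz inequality. Therefore

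$$(Mh)_e=\frac{h_e}{c_e}-\frac{h_i^+}{k_i},\qquad e=(i\to j). \tag{5}$$

First let $\kappa=1$. For $e=(i\to j)$,

$$\frac{f_e}{\gamma_j}-c_e\ \ge\ \frac{f_e}{\gamma_i}-c_e=\frac{c_eq_ef_e}{\gamma_i}\ \ge\ \frac1\Pi .$$

Sum these inequalities over the edges leaving a vertex and over those entering it, and use the two expressions for $u_i$ in (2). This gives

$$k_i-c_i^+\ge1/\Pi,\qquad k_i-c_i^-\ge1/\Pi . \tag{6}$$

(If the sum is empty, the difference is $k_i\ge1/\Pi$.) The second inequality is the only place where monotonicity of the temperatures is needed.

Define the *doubled network* on the vertices $i',i''$, $i\in V$, by the following arcs.

| Arc | Weight |
|---|---|
| $i'\to j'$, for $e=(i\to j)$ | $c_e$ |
| $j''\to i''$, for $e=(i\to j)$ | $c_e$ |
| $i'\to i''$ | $k_i-c_i^+$ |
| $i''\to i'$ | $k_i-c_i^-$ |

By (6), all weights lie in $[1/\Pi,\Pi]$. At both $i'$ and $i''$, the total incoming weight and the total outgoing weight equal $k_i$. So the doubled network is connected and Eulerian. Let $\mathcal L$ be its Laplacian,

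$$(\mathcal Lz)_v=\sum_{v\to w}\text{weight}(v\to w)\,(z_v-z_w).$$

Consider the system

$$\mathcal Lz=r,\qquad r_{i'}=\sum_{e\in E_i^+}c_eg_e,\qquad r_{i''}=-\sum_{e\in E_i^-}c_eg_e . \tag{7}$$

It is solvable because the entries of $r$ sum to zero. For an arbitrary $z$, write $b_i=z_{i'}$ and $a_i=z_{i''}$, and put

$$h_e(z)=c_e(a_i-b_j-g_e),\qquad e=(i\to j).$$

Expanding the definitions gives

$$(\mathcal Lz-r)_{i'}=k_i(b_i-a_i)+\sum_{e=(i\to j)}c_e(a_i-b_j-g_e)=h_i^+-k_i(a_i-b_i),$$

$$(\mathcal Lz-r)_{i''}=k_i(a_i-b_i)-\sum_{e=(j\to i)}c_e(a_j-b_i-g_e)=k_i(a_i-b_i)-h_i^- .$$

If $z$ solves (7), then $h_i^+=k_i(a_i-b_i)=h_i^-$, so $h(z)$ is a circulation. By (5),

$$(Mh+g)_e=(a_i-b_j)-(a_i-b_i)=b_i-b_j .$$

This vector is orthogonal to $\mathcal Z$. Hence $h(z)=h^*$.

The two residuals above are the derivatives of

$$\tfrac12\sum_e c_e(a_i-b_j-g_e)^2-\tfrac12\sum_ik_i(a_i-b_i)^2$$

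with respect to $a_i$ and $b_i$. The matrix of this form is a symmetric Laplacian with negative weights $-k_i$. In (7), the equation for $a_i$ is assigned to the unknown $b_i$ and vice versa. This exchange destroys the symmetry but makes all weights positive. Pairs of forward and backward potentials are familiar from the Hopf–Cole substitution in mean field games, where Guéant [17] obtained a monotone scheme from them. Two oppositely directed copies of a chain also appear in lifted Markov chains [18].

We solve (7) using the following result [13, Corollary 1.2].

> Let $\mathcal L$ be the Laplacian of a connected Eulerian graph with $O(m)$ arcs, let $U=(\mathcal L+\mathcal L^T)/2$, $r\perp\mathbf 1$, and $0<\delta_1<1/2$. In $O(m\ln^{O(1)}m\,\ln(1/\delta_1))$ exact operations one finds, with high probability, a vector $\tilde z$ with $\|\tilde z-\mathcal L^\dagger r\|_U\le\delta_1\|\mathcal L^\dagger r\|_U$.

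An additional polylogarithmic dependence on the weights would not affect our bounds.

Here $U$ is the Laplacian of a connected undirected graph with weights in $[1/\Pi,\Pi]$, so its nonzero eigenvalues also lie in $[1/\Pi,\Pi]$. A successful run therefore has $\|\mathcal L\tilde z-r\|_2\le\Pi\delta_1\|g\|_2$. We test this inequality and repeat the run if it fails.

Since $\langle y,Uy\rangle=\langle y,\mathcal Ly\rangle$, an accepted $\tilde z$ lies within $\Pi\delta_1\|g\|_2$ of a solution of (7). Thus $\|h(\tilde z)-h^*\|_2\le\Pi\delta_1\|g\|_2$. Finally, we cancel the imbalances of $h(\tilde z)$ along a spanning tree in $O(m)$ operations. Each tree edge changes by at most $2\|h(\tilde z)-h^*\|_1$. The result is an exact circulation with an error bound of the same form.

Now let $\kappa>1$. We use the previous case as a preconditioner in a standard inexact two-term iteration (cf. [19]). Put

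$$\hat\gamma_i=\min\{\gamma_j:\ i\text{ is reachable from }j\}.$$

These numbers are found by graph searches started in order of increasing $\gamma_j$. They do not increase along edges, and $\hat\gamma\le\gamma\le\kappa\hat\gamma$. The corresponding matrix $\hat M$ therefore satisfies $\hat M\preceq M\preceq\kappa\hat M$.

Let $\hat h(g)$ solve (4) with $\hat M$ in place of $M$. Let $\tilde h(g)\in\mathcal Z$ be its computed approximation, with error at most $\delta_2\|g\|_2$. The operator $Th=-\hat h(Mh)$ on $\mathcal Z$ is self-adjoint in the $\hat M$-inner product, and its spectrum lies in $[1,\kappa]$. Starting from $h^{-1}=h^0=0$, iterate

$$h^{n+1}=h^n+s\,\tilde h(g+Mh^n)+\rho^2(h^n-h^{n-1}),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad s=\frac4{(\sqrt\kappa+1)^2}.$$

By (5), a product with $M$ costs $O(m)$. The errors $y^n=h^n-h^*$ satisfy

$$y^{n+1}=(1+\rho^2-sT)y^n-\rho^2y^{n-1}+\xi^n,\qquad \|\xi^n\|_{\hat M}\le\Pi\delta_2\big(\|g\|_2+\|y^n\|_{\hat M}\big).$$

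For $\lambda\in[1,\kappa]$ we can write $1+\rho^2-s\lambda=2\rho\cos\varphi$. The fundamental solution of the scalar recurrence is then $\rho^n\sin((n+1)\varphi)/\sin\varphi$, which is at most $(n+1)\rho^n$ in absolute value. Since $\sum_n(n+1)\rho^n=(1-\rho)^{-2}\le\kappa$,

$$\|y^n\|_{\hat M}\le(2n+1)\rho^n\|y^0\|_{\hat M}+\kappa\max_{l<n}\|\xi^l\|_{\hat M}.$$

Here $\|y^0\|_{\hat M}\le\Pi\|g\|_2$ and $(2n+1)\rho^n\le2\kappa\le\Pi$. Take $\delta_2=\delta/\Pi$ with a sufficiently large power. The inequality first shows that all $\|y^n\|_{\hat M}\le\Pi\|g\|_2$. It then shows that $\|y^n\|_2\le\delta\|g\|_2$ after $O(\sqrt\kappa\ln(mW/\delta))$ iterations. We have proved the following.

**Theorem 1.** *Let $f>0$ satisfy the balance equations, with $f_e,q_e,\gamma_i\in[1/W,W]$ and $o_i,d_i\le W$, and let $0<\delta<1$. A circulation $h$ with $\|h-h^*\|_2\le\delta\|g\|_2$ can be computed in an expected*

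$$O\big(\sqrt\kappa\;m\,\ln^{O(1)}(mW/\delta)\big)$$

*operations. For $\kappa=1$, the exact step $h^*$ is recovered in $O(m)$ operations from any solution of the Eulerian system (7).*

**Remark.** This answers the question of Section 1. Take an acyclic network with one destination, in which every edge lies on a route, and let $\psi$ be the characteristic function of [1]. The flow $f=-\nabla\psi(t/\gamma)$ minimizes $\langle t,f\rangle+\gamma\sum R_i(f)$ subject to the balance equations. Put $\Sigma=\gamma^{-1}\nabla^2\psi(t/\gamma)$. Differentiating the optimality condition in $t$ shows that $h=\Sigma y$ is a circulation with $\gamma\sum\nabla^2R_i\,h-y\perp\mathcal Z$.

For a positive diagonal matrix $\Lambda$, the system $(\Sigma+\Lambda)y=w$ is therefore solved by $y=\Lambda^{-1}(w-h^*)$. Here $h^*$ solves (4) with $q_e=1/\Lambda_{ee}$ and $g=-\Lambda^{-1}w$. The cost is nearly linear in $m$, with the range of $f$, $\Lambda$ and $\gamma$ entering logarithmically.

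## 4. Barrier approach for problem (3)

We now combine Theorem 1 with short-step path following. The scheme and the notion of an objective compatible with a barrier are classical [20]. The points to check are that the barrier preserves the form (4) and that $W$ stays polynomial. In this section $0<\varepsilon<1$, and $\Pi$ denotes a fixed power of $mK/\varepsilon$.

*An interior point.* Find an integer flow $f^\circ\in\mathcal F$ in $O(m^{3/2}\ln m\ln(mK))$ operations [21]. Call an edge *free* if $\bar f_e>0$ and its ends lie in one strong component of the residual graph of $f^\circ$. The difference of two feasible flows decomposes into residual cycles. So every other edge carries the flow $f_e^\circ$ throughout $\mathcal F$.

Delete each such edge $i\to j$, adding $f_e^\circ$ to $d_i$ and to $o_j$, and discard isolated vertices. This changes $F$ by a constant, multiplies $K$ by at most $m+1$, and does not increase $\kappa$. If no edge remains, we are done. Otherwise let $m$ and $K$ refer to the remaining network.

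In each strong component, choose a root, an in-tree and an out-tree. Use the trees to complete every residual arc to a closed walk. The sum of these walks uses each residual arc between $1$ and $4m+1$ times, and subtree counts give it in $O(m)$ operations. Add this sum, divided by $10m$, to $f^\circ$. The resulting flow $f^0$ satisfies

$$\frac1{10m}\le f_e^0\le\bar f_e-\frac1{10m}. \tag{8}$$

*Self-concordance.* Let $s_1(f),\dots,s_{2m}(f)$ be the slacks $f_e$ and $\bar f_e-f_e$. On the part of $\mathcal F$ where they are positive, define

$$B=-\sum_l\ln s_l,\qquad \Phi_{\eta,\theta}(f)=\eta F(f)+B(f)-\theta\langle v,f\rangle ,$$

where the vector $v$ is chosen below.

Fix a direction $h$, denote derivatives along it by primes, and let $\omega=\max_e|h_e|/f_e$. Then $\omega\le\sqrt{B''}$. For a term $x\ln(x/y)$ with $x,y$ affine, put $\xi=x'/x$ and $\zeta=y'/y$. Its second and third derivatives are

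$$x(\xi-\zeta)^2\qquad\text{and}\qquad-x(\xi-\zeta)^2(\xi+2\zeta).$$

In every term of $R_i$ we have $|\xi|,|\zeta|\le\omega$. Also $\tau_e''(z)=3\tau_e'(z)/z$. Hence $|F'''|\le3\omega F''$, and

$$|\Phi'''|\le3\sqrt{B''}\,\eta F''+2(B'')^{3/2}\le2(\eta F''+B'')^{3/2}.$$

The last step is the tangent inequality for the convex function $t^{3/2}$. Thus $\Phi=\Phi_{\eta,\theta}$ is standard self-concordant for every $\eta>0$, whatever the temperatures.

Let $\|h\|_f^2=\langle h,\nabla^2\Phi(f)h\rangle$ on $\mathcal Z$. Let $\|\cdot\|_f^*$ be the dual norm and $\lambda=\|\nabla\Phi(f)\|_f^*$. Directly from the definitions,

$$\|\nabla B\|_f^*\le\sqrt{2m},\qquad \|h\|_2\le K\|h\|_f,\qquad |s_l(f+h)-s_l(f)|\le s_l(f)\|h\|_f . \tag{9}$$

We use two standard facts [22, §4.1].

1. If $\varrho=\|h\|_f<1$, then $f+h$ is interior, $\|\cdot\|^*_{f+h}\le(1-\varrho)^{-1}\|\cdot\|_f^*$, and
$$\|\nabla\Phi(f+h)-\nabla\Phi(f)-\nabla^2\Phi(f)h\|_f^*\le\varrho^2/(1-\varrho).$$
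2. If $\lambda<1$, the minimizer $f_*$ of $\Phi$ satisfies $\|f-f_*\|_f\le\lambda/(1-\lambda)$.

Suppose that $\lambda\le1/5$ and that $h\in\mathcal Z$ is within $1/100$ of the Newton step in the norm $\|\cdot\|_f$. Then $\varrho\le0.21$, and the first fact gives, at $f+h$,

$$\lambda\le\frac1{0.79}\Big(0.01+\frac{0.21^2}{0.79}\Big)<\frac1{10}.$$

It remains to change the parameters so that $\lambda$ grows from $1/10$ to at most $1/5$, making one such step after each change.

*The two phases.* For $e\in E_i^+$ we have $\partial F/\partial f_e=\tau_e(f_e)+\gamma_i\ln(f_e/u_i)$ and $f_e|\ln(f_e/u_i)|\le u_i$. So $G=8m^2K^6$ bounds both $|F|$ and $\sum_ef_e|\partial F/\partial f_e|$. In particular, $\|\nabla F\|_f^*\le G$. Set

$$\eta_0=1/G,\qquad v=\nabla(\eta_0F+B)(f^0),\qquad \alpha=\frac1{40\sqrt m}.$$

Then $f^0$ minimizes $\Phi_{\eta_0,1}$, and $\|v\|_2\le\Pi$ by (8).

In the first phase we keep $\eta=\eta_0$ and repeatedly replace $\theta$ by $(1-\alpha)\theta$, starting from $\theta=1$. Since

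$$\nabla\Phi_{\eta_0,(1-\alpha)\theta}=(1-\alpha)\nabla\Phi_{\eta_0,\theta}+\alpha\nabla(\eta_0F+B),$$

the new value of $\lambda$ is at most $1/10+\alpha(1+\sqrt{2m})<1/5$. Once $\theta K\|v\|_2\le1/10$, we set $\theta=0$. By (9), this also leaves $\lambda\le1/5$.

In the second phase we replace $\eta$ by $(1+\alpha)\eta$ until $\eta\ge3m/\varepsilon$. The Hessian increases, so dual norms decrease, and

$$\nabla\Phi_{(1+\alpha)\eta,0}=(1+\alpha)\nabla\Phi_{\eta,0}-\alpha\nabla B .$$

The new value of $\lambda$ is at most $(1+\alpha)/10+\alpha\sqrt{2m}<1/5$. The two phases together take $O(\sqrt m\ln(mK/\varepsilon))$ steps.

*Accuracy and the cost of a step.* For any $y\in\mathcal F$,

$$\langle\nabla B(f),y-f\rangle=2m-\sum_l s_l(y)/s_l(f).$$

Optimality of $f_*$ and convexity of $F$ therefore give

$$\sum_l\frac{s_l(y)}{s_l(f_*)}\le2m+\eta\big(F(y)-F(f_*)\big)+\theta K\|v\|_1 . \tag{10}$$

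At the end $\theta=0$, so (10) yields $F(f_*)-\min F\le2m/\eta$. The last iterate has $\lambda\le1/10$ and $\|f-f_*\|_f\le1/9$. Hence

$$\eta\big(F(f)-F(f_*)\big)\le\langle\nabla\Phi(f)-\nabla B(f),f-f_*\rangle\le\frac{1/10+\sqrt{2m}}9\le m .$$

Altogether, $F(f)-\min F\le3m/\eta\le\varepsilon$.

Next take $y=f^0$ in (10). By (8), all slacks at $f_*$ are at least $1/\Pi$, in both phases. Whenever $\lambda\le1/5$, the second fact and (9) give $s_l(f)\ge\frac45s_l(f_*)$. The Newton step for $\Phi$ is the solution of (4) with

$$q_e=\tau_e'(f_e)+\frac1\eta\Big(\frac1{f_e^2}+\frac1{(\bar f_e-f_e)^2}\Big),\qquad g=\frac1\eta\nabla\Phi(f).$$

So $W$, $\|g\|_2$ and $\|\nabla^2\Phi\|_2$ are all at most $\Pi$. Theorem 1 with $\delta=1/\Pi$ then provides the required precision. Its output is an exact circulation, so every iterate stays in $\mathcal F$. This proves the main estimate.

**Theorem 2.** *Under the assumptions of Section 2, for $0<\varepsilon<1$, a flow $f\in\mathcal F$ with $F(f)\le\min F+\varepsilon$ can be computed in an expected*

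$$O\big(\sqrt\kappa\;m^{3/2}\ln^{O(1)}(mK/\varepsilon)\big) \tag{11}$$

*operations. In particular, the cost is $\tilde O(m^{3/2})$ for the logit problem (1), and for all temperatures that do not increase along edges.*

## 5. Encoding linear programs by growing temperatures

One might suspect that the factor $\sqrt\kappa$ in (11) could be replaced by a logarithm. We show that this would give an algorithm of the same speed for general linear programs. The idea is that a hot vertex forces fixed proportions among its outgoing flows. Flows with fixed proportions are known to encode linear programs [23, 24].

Let $C$ be an integer matrix with $n$ columns, $N$ nonzero entries, and no zero row or column. Let $b$ be an integer vector, and let all entries of $C$ and $b$ be at most $L\ge1$ in absolute value. Suppose that $Cy=b$ has a solution in $[0,1]^n$. We want $y\in[0,1]^n$ with

$$\|Cy-b\|_\infty\le\delta,\qquad 0<\delta<1. \tag{12}$$

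Slack variables and scaling bring any feasibility problem of linear programming with a known bound on the solution to this form.

Write $C=C^+-C^-$ for the decomposition into positive and negative parts, and put

$$\tilde C=\begin{pmatrix}C^+&C^-\\ I&I\end{pmatrix},\qquad \tilde b=\begin{pmatrix}b+C^-\mathbf 1\\ \mathbf 1\end{pmatrix}.$$

If $y$ solves the original system, then $z=(y,\mathbf 1-y)\ge0$ solves $\tilde Cz=\tilde b$. In particular, $\tilde b\ge0$. Let $S_j\ge1$ be the column sums of $\tilde C$, and let $D=\sum_i\tilde b_i$.

The network has an origin and a destination with demand $D$, a vertex for each column $j$ of $\tilde C$, and a vertex for each row $i$. All $\beta_e$ are zero, and the edges are as follows.

| Edge | Capacity | Time $\bar t_e$ |
|---|---|---|
| origin $\to j$ | $D$ | $0$ |
| $j\to i$, if $\tilde C_{ij}>0$ | $D$ | $\ln(S_j/\tilde C_{ij})$ |
| $i\to$ destination | $\tilde b_i$ | $0$ |

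Put $\varepsilon=\delta^2/(4DL^2)$. The origin has temperature $\gamma_0=\varepsilon/(D\ln2n)$, and all other vertices have temperature $1$. Every feasible flow saturates the edges into the destination, so $\sum_jf_{ji}=\tilde b_i$. The objective is

$$F(f)=\gamma_0\sum_ju_j\ln\frac{u_j}D+\sum_ju_j\,\mathrm{KL}_j .$$

Here $\mathrm{KL}_j$ is the Kullback–Leibler divergence of $(f_{ji}/u_j)_i$ from $(\tilde C_{ij}/S_j)_i$, and terms with $u_j=0$ are omitted.

The first term of $F$ lies in $[-\varepsilon,0]$. For an exact solution $z$, the flow $f_{ji}=\tilde C_{ij}z_j$ is feasible and makes the second term zero. Hence $\min F\le0$, and every $\varepsilon$-solution has $\sum_ju_j\mathrm{KL}_j\le2\varepsilon$.

Given an $\varepsilon$-solution, put $z_j=u_j/S_j$. The Pinsker and Cauchy–Schwarz inequalities give

$$\|\tilde Cz-\tilde b\|_1\le\sum_{i,j}|\tilde C_{ij}z_j-f_{ji}|\le\sum_ju_j\sqrt{2\,\mathrm{KL}_j}\le\sqrt{4D\varepsilon}=\delta/L .$$

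Let $y_j=\min\{z_j,1\}$ for $j\le n$. Both $|y_j-z_j|$ and $|1-y_j-z_{n+j}|$ are at most $|z_j+z_{n+j}-1|$, which is a residual of the lower block. Therefore $\|Cy-b\|_\infty\le L\|\tilde Cz-\tilde b\|_1\le\delta$. We obtain the following.

**Theorem 3.** *Problem (12) reduces in $O(N)$ operations to finding an $\varepsilon$-solution of a stable dynamics problem (3) with $O(N)$ edges and $K,1/\varepsilon\le(2NL/\delta)^{O(1)}$. The network is acyclic and has one origin and one destination. Every route has three edges, and all temperatures except that of the origin equal $1$.*

Thus a bound of $m^{c}\ln^{O(1)}(mK/\varepsilon)$ for arbitrary temperatures would give $N^{c}\ln^{O(1)}(2NL/\delta)$ for (12). We know of no such bound with $c<2$, even for general sparse linear systems.

**Remark.** With hard capacities, our other two restrictions meet the same obstacle. For two independent origin–destination pairs, finding any feasible point is a two-commodity flow problem, to which linear programming reduces [23, 24].

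The limit of $H$ edges per route, used in [1] for networks that cannot be ordered, simulates two commodities with one pair. Take pairs $(i_1,j_1)$ and $(i_2,j_2)$ with demands $D_1,D_2$ in a graph with $n$ vertices. Join a new origin to $i_1$ by a path of $n+1$ edges and to $i_2$ by one edge. Join $j_1$ to a new destination by one edge, and $j_2$ by a path of $n+1$ edges. Give the connectors of pair $l$ the capacity $D_l$, and take the demand $D_1+D_2$ and $H=2n+1$.

All connectors must be saturated, and no route can use both long ones. So the flow entering at $i_1$ leaves at $j_1$, and the rest goes from $i_2$ to $j_2$. Conversely, every simple path from $i_l$ to $j_l$ extends to an admissible route.

We end by comparing the estimates. For one destination and an acyclic network, the fast gradient method of [1] needs

$$O\Big(m\sqrt{HDR^2/(\gamma\varepsilon)}\Big)$$

operations, where $D$ is the total demand and $R$ is the Euclidean size of the dual solution. Up to logarithms, (11) is smaller as soon as $HDR^2/(\gamma\varepsilon)\gg m$, that is, at high accuracy or low temperature. It also holds for networks with cycles and gives a flow that satisfies the capacities exactly. We do not know whether the exponent $3/2$ in Theorem 2 can be lowered to $1+o(1)$, as it can without the entropy [10].
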